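# The Power of Deciding What to Learn: Learning Targets Are Universal, with Sharp Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a complex environment can organize its exploration by naming a learning target and seeking information about it. Existing guarantees for this design assume a small information ratio and do not say how much it loses in general. We show that the design is universal and determine its price. In every Bayesian bandit problem with a bounded number of possible observations, information-directed sampling with a suitable sequence of one-bit targets has regret at most $\tilde O(T^{1/3})$ times the Bayes-optimal regret, plus one. The factor does not depend on the prior or on the number of actions or environments, and its exponent is optimal. We also prove a converse to the information-ratio bound. Whenever some policy learns in $n$ periods, one fixed target of $O(\log n)$ bits certifies learning in $\tilde O(n^2)$ periods, and this exponent is optimal too. Adapting the target lowers the guaranteed learning time from $n^2$ to $n^{3/2}$. Letting the target be the agent's next observation lowers it to $n\log n$.

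## 1 Introduction

An agent that cannot learn everything must prioritize. Arumugam and Van Roy (2021a) proposed to divide this task in two: in each period the agent designates a *learning target*, and a standard subroutine then gathers information about it. They select targets by rate-distortion theory and pursue them by probability matching or, in a sequel, by information-directed sampling (Arumugam and Van Roy, 2021b).

The proposal presumes that good exploration can be expressed as a choice of what to learn. The known regret bounds support this only when an information ratio happens to be small. They leave open the possibility that a problem is easy for some policy and intractable for every choice of targets. They also show no gain from adaptation, since the bound for adaptive targets has the same form as the bound for the best fixed one.

This paper asks how much can be achieved by deciding what to learn. Suppose that some policy reaches a given regret per period within $n$ periods. The table gives the worst-case time needed to come within a fixed tolerance of that level, when the number of possible observations is bounded.

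| Learning target | Time | Upper bound | Lower bound |
|---|---|---|---|
| Fixed, certified by the information ratio | $\tilde\Theta(n^2)$ | Theorem 3 | Theorem 5 |
| Adapted to the history | $\tilde\Theta(n^{3/2})$ | Theorem 1 | Theorem 4 |
| Allowed to be the next observation | $O(n\log n)$ | Theorem 2 | |

The upper bounds are the main contribution. They hold for every prior and involve neither the number of actions nor the entropy of the environment. They therefore apply to the complex environments for which learning targets were introduced. Our constructions use a reference policy and exact posteriors, so they concern what targets can achieve statistically and make no claim about computation.

Sections 2 and 3 give background and definitions. Section 4 presents the algorithm, Section 5 the guarantees, and Section 6 the examples showing that the exponents are sharp. Related work and proofs are in the appendix.

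## 2 Background

### 2.1 Information Theory

Logarithms are natural, $\mathbb I$ denotes mutual information, and $\mathrm{kl}(u\|v)$ is the relative entropy between Bernoulli laws. The inequalities for $\mathrm{kl}$ below follow from $\mathrm{kl}(u\|v)=\int_u^v\frac{w-u}{w(1-w)}\,dw$.

**Fact 1.** For an event $F$ and a $\{0,1\}$-valued $Y$, we have $\mathbb I(\mathbf 1_F;Y)\ge \mathbb P(F)\,\mathrm{kl}(\mathbb E[Y|F]\,\|\,\mathbb EY)$. Moreover,
$$\mathrm{kl}(u\|v)\ge 2(u-v)^2,\qquad \mathrm{kl}(u\|v)\ge\frac{(u-v)^2}{2\max(u,v)}.$$

### 2.2 Concentration

**Fact 2 (Azuma–Hoeffding; Ville).** A martingale that starts at zero and has $n$ increments, each conditionally confined to an interval of length $\ell$, ends at or above $x>0$ with probability at most $e^{-2x^2/(n\ell^2)}$. A nonnegative supermartingale that starts at or below one ever reaches $x$ with probability at most $1/x$.

**Fact 3 (Marchal and Arbel, 2017).** If $X\sim\mathrm{Beta}(\alpha,\beta)$, then $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2/(8(\alpha+\beta+1))$ for all real $\lambda$.

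## 3 Sequential Decision-Making & Learning Targets

### 3.1 Problem Formulation

We use the model of Arumugam and Van Roy (2021a), with bounded rewards. The action set $\mathcal A$ and observation set $\mathcal O$ are finite, and $K=|\mathcal O|\ge2$. The environment $\mathcal E$ has prior $\mu$ on a standard Borel space $\Theta$. Given $\mathcal E$, each play of $a$ yields an independent observation $o\sim\rho_{\mathcal E}(\cdot|a)$ and a reward $r(a,o)\in[0,1]$.

Let $c_e(a)\in[0,1]$ be the amount by which the mean reward of $a$ falls short of the best mean reward in environment $e$, and write $c(a)=c_{\mathcal E}(a)$. The regret of a policy is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=0}^{T-1}c(A_t).$$
Its minimum over all policies, $\mathrm{Reg}^\star_T$, is attained by a deterministic policy and is nondecreasing in $T$. The *learning time* is $n(D)=\min\{n\ge1:\mathrm{Reg}^\star_n\le Dn\}$.

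### 3.2 Learning Targets

A *learning target* $\chi$ is a possibly randomized function of the environment, conditionally independent of observations given $\mathcal E$. A *belief* $\nu$ is a distribution on $\Theta$. With $O_a$ the observation produced by $a$, put
$$\Delta_\nu(a)=\mathbb E_\nu c(a),\qquad g_\nu(a)=\mathbb I_\nu(\chi;O_a),$$
and extend both linearly to distributions $p$ over actions.

Information-directed sampling (IDS; Russo and Van Roy, 2018) draws its action from a minimizer of $\Delta_\nu(p)^2/g_\nu(p)$ at the current posterior. We set $0/0=0$ and $x/0=\infty$ for $x>0$, and break ties toward smaller $\Delta_\nu$. With a constant target, IDS is greedy. We consider three kinds of target.

**Adaptive targets.** The agent may choose a new target in each period, by any history-dependent rule. We call the agent *target-directed* if it never plays $a$ when some $b$ has $\Delta_\nu(b)<\Delta_\nu(a)$ and $g_\nu(b)\ge g_\nu(a)$. IDS is target-directed, because moving probability from $a$ to $b$ lowers the shortfall and does not raise the ratio. So is any agent that maximizes expected reward plus a nonnegative multiple of information.

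**Predictive targets.** Here conditional independence is relaxed. The target may be the observation $O_a$ that a specified action $a$ would produce in the current period. Observations of distinct actions are independent given $\mathcal E$.

**Fixed targets.** A *certificate* consists of a target $\chi$, a measurable distortion $d:\Theta\to[0,\infty)$ and a constant $0<\Gamma<\infty$ such that every belief $\nu$ admits a $p$ with
$$\big(\Delta_\nu(p)-\mathbb E_\nu d\big)_+^2\le\Gamma g_\nu(p).$$
Typically $d$ is the shortfall of a satisficing action. By the chain rule and the Cauchy–Schwarz inequality, playing these distributions gives the familiar bound (Russo and Van Roy, 2022; Lu et al., 2023)
$$\mathrm{Reg}_T\le\sqrt{\Gamma\,\mathbb I(\mathcal E;\chi)\,T}+T\,\mathbb E_\mu d.\tag{1}$$
The finite-horizon bound of Arumugam and Van Roy (2021a) has this form. The best such bound is described by
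$$\mathcal C(D)=\inf\big\{\Gamma\,\mathbb I(\mathcal E;\chi):(\chi,d,\Gamma)\text{ is a certificate and }\mathbb E_\mu d\le D\big\}.$$
This is an analogue of the rate-distortion function in which each bit is charged at its information ratio.

## 4 Approach

### 4.1 Notation

A subscript $t$ denotes conditioning on everything the agent has observed or drawn so far. The letters $C$ and $c_0$ denote positive absolute constants that may change between lines.

Given $n\le T$, set $\delta=(KT)^{-C_0}$ and $\Lambda=\log(1/\delta)$, where $C_0$ is a sufficiently large absolute constant. In particular, $\Lambda\ge8$. Choose an integer $J$ such that $s=2^{-J}$ satisfies
$$4\Lambda\sqrt n\le 1/s\le8\Lambda\sqrt n.$$

### 4.2 Simulating a Policy through Learning Targets

We would like to follow a good $n$-period policy $\pi$, but we control only the target. When $\pi$ calls for action $a$, IDS may refuse to play it, whatever target we name. We can nevertheless make IDS learn about the *law* of the observation of $a$, and then generate a virtual observation by rejection sampling.

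Rejection sampling compares an unknown probability with a uniform threshold. Resolving the comparison to relative precision $s$ costs about $s^{-2}$. That precision is needed only with probability about $s$, so the average cost is $s^{-1}$. Errors of size $s$ accumulate over $n$ virtual observations like $s\sqrt n$. We can therefore take $s\approx n^{-1/2}$, at a total cost of about $n^{3/2}$.

> **Algorithm 1.** Input: a deterministic $n$-period policy $\pi$.
>
> **Test**$(a,o,x,y)$, for $0\le x<y$. Write $P=\rho_{\mathcal E}(o|a)$.
> 1. If $\mathbb P_t(P\le x)\le\delta$, conclude "$P>x$". Otherwise, if $\mathbb P_t(P\ge y)\le\delta$, conclude "$P<y$".
> 2. If neither holds, play one period of IDS and return to step 1. The target is $\mathbf 1\{P\le x\}$ if $\mathbb P_t(P\ge\frac{x+y}2)\ge\frac12$, and $\mathbf 1\{P\ge y\}$ otherwise.
>
> **Trial**$(a)$.
> 1. Draw $o\in\mathcal O$ and $U\in[0,1]$ uniformly. If $U<\delta$, abort the simulation.
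> 2. In rounds $j=0,\dots,J$, set $w=2^{-j}U$. If Test$(a,o,U,U+w)$ concludes "$P>U$", accept $o$ and stop. Otherwise, if Test$(a,o,U-w,U)$ concludes "$P<U$", reject and stop.
> 3. If no round decides, reject.
>
> **Simulation.**
> 1. For $k=1,\dots,n$, let $\hat A_k$ be the action of $\pi$ on the virtual history. Repeat Trial$(\hat A_k)$ until it accepts some $o$, and append $(\hat A_k,o)$ to the virtual history. Abort after $\lceil2K\Lambda\rceil$ consecutive rejections.
> 2. After finishing or aborting, play IDS with a constant target.

Every real action is selected by IDS. The algorithm only names targets, each of which is a yes-or-no question about the environment.

## 5 Regret Analysis

IDS minimizes squared shortfall per unit of information. The first lemma shows that it nearly minimizes unsquared shortfall per unit of information as well.

**Lemma 1.** If $p$ is the IDS distribution, then $\Delta(p)g(a)\le4\Delta(a)g(p)$ for every action $a$.

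This lets us charge the regret of a test to the action $a$ that it concerns, even if $a$ is never played. In the next two lemmas, the expected regret and $\Delta(a)$ are conditioned on what the agent knows when the subroutine starts.

**Lemma 2.** The expected regret incurred during Test$(a,o,x,y)$ is at most $C\Lambda^2\frac{y}{(y-x)^2}(\Delta(a)+\delta)$.

**Lemma 3.** The expected regret incurred during Trial$(a)$ is at most $C\Lambda^2s^{-1}(\Delta(a)+\delta s^{-2})$.

Summing over trials and controlling the law of the virtual history gives the main result.

**Theorem 1.** For every problem, every $n\le T$ and every deterministic policy $\pi$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\Big(CK\sqrt n\,\log^3(KT)+\frac{2T}n\Big)\mathrm{Reg}_n(\pi)+1.$$
In particular, if $n=\lceil T^{2/3}\rceil$ and $\pi$ is optimal for $n$ periods, then
$$\mathrm{Reg}_T\le CK\,T^{1/3}\log^3(KT)\,\mathrm{Reg}^\star_T+1.$$

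The same conclusion holds for discounted regret, $\mathbb E\sum_t\gamma^tc(A_t)$.

**Corollary 1.** Let $H=1/(1-\gamma)\ge2$. With suitable adaptive targets, the discounted regret of IDS is at most $CKH^{1/3}\log^3(KH)$ times the optimal discounted regret, plus two.

The polynomial factor comes from the requirement that a target depend on the environment alone.

**Theorem 2.** For every problem, every $n\le T$ and every deterministic policy $\pi$, IDS with suitable predictive targets satisfies
$$\mathrm{Reg}_T\le\big(C\log(T+\log K)+T/n\big)\mathrm{Reg}_n(\pi)+1.$$

In a noiseless environment, predictive targets are ordinary targets. There, taking $n=T$ shows that deciding what to learn loses only a logarithmic factor.

We next turn to fixed targets and prove a converse to (1).

**Theorem 3.** For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for every problem and every $n$,
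$$\mathcal C\big(\mathrm{Reg}^\star_n/n+\epsilon\big)\le C_\epsilon(Kn)^2\log^3(Kn).$$
The bound is achieved by a target with $\mathbb I(\mathcal E;\chi)\le C_\epsilon\log(Kn)$.

This target is a short hash of an intermediate state of the reference policy. It guides exploration without itself identifying a good action. Together with (1), the theorem shows that a one-period quantity determines the learning time up to a square.

**Corollary 2.** For every problem, every $\epsilon\in(0,1)$ and every $D$ with $n(D)<\infty$,
$$\epsilon^2\big(n(D+2\epsilon)-1\big)\le\mathcal C(D+\epsilon)\le C_\epsilon\big(Kn(D)\big)^2\log^3\big(Kn(D)\big).$$
For finite $\Theta$, the same holds with minimax regret in the definition of $n(\cdot)$ and $\sup_\mu\mathcal C$ in place of $\mathcal C$.

## 6 Sharpness of the Exponents

### 6.1 Weak Signals & Rare Disclosures

Let $n=\lceil26\,T^{2/3}\log^{1/3}T\rceil$ and $\sigma=8\sqrt{\log T/n}$. The environment is a uniform $\theta\in\{\pm1\}^n$, and there are three kinds of action.

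- *Glimpse $i$* returns a random sign with mean $\sigma\theta_i$ and pays $0$.
- *Probe $i$* returns $\theta_i$ with probability $\sigma^2$ and $0$ otherwise. It pays $1/4$.
- *Guess $x\in\{\pm1\}^n$* returns $o=\mathbf 1\{\langle x,\theta\rangle\ge\sigma n/2\}$ and pays $(1+o)/2$.

A probe is at least as informative as a glimpse about every target. However, a glimpse adds $\sigma$ to the expected correlation of a guess, while a probe adds only $\sigma^2$.

**Theorem 4.** For large $T$, this problem has $K=3$ and $\mathrm{Reg}^\star_T\le n+1$. Every target-directed agent has $\mathrm{Reg}_t\ge t/4$ for all $t\le T$.

The ratio to optimal regret is thus at least $c_0(T/\log T)^{1/3}$, which matches Theorem 1 up to logarithms.

### 6.2 Many Equally Good Things to Learn

Let $P$ be uniform on $[0,1]^N$. Each *key* $b\in\{\pm1\}^N$ has an independent uniform secret bit $S_b$, and the environment is $(P,S)$. Let $R=\lceil600\log N\rceil$.

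- *Flip $i$* returns a Bernoulli$(P_i)$ variable and pays $0$.
- *Try $(b,u)$* privately draws $R$ independent uniform coordinates $i$, with a fresh flip $X$ for each. The key *passes* if the average of $b_i(2X-1)$ is at least $1/5$. Both the observation and the reward equal $\mathbf 1\{b\text{ passes and }u=S_b\}$.

One flip of each coin produces a good key, after which only that key's secret matters. A fixed target must spread its information over secrets before the key is known.

**Theorem 5.** For large $N$, this problem has $K=2$ and $n(1/500)\le1000N$, while $\mathcal C(1/10)\ge c_0N^2/\log^2N$.

So the square in Theorem 3 is necessary. The example also separates the guarantees available with and without adaptation. By Theorem 1, adaptive targets reach regret $1/100$ per period in $\tilde O(N^{3/2})$ periods. No bound of the form (1) falls below $1/10$ per period before $\tilde\Omega(N^2)$ periods.

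## 7 Conclusion

With a bounded number of possible observations, whatever any policy can learn can also be learned by naming targets and pursuing them one period at a time. In the worst case, the learning time is raised to the power $3/2$ if targets adapt, and to the power $2$ if a fixed target must certify it.

Three questions remain. We have not determined the best dependence on $K$. Theorem 5 limits certificates, which must hold at every belief, and does not bound the realized regret of every fixed-target agent. Finally, our targets come from a reference policy, and we do not know whether the Blahut–Arimoto algorithm with a single distortion function can attain the exponent $3/2$.

## A Related Work

Learning targets and bounds of the form (1) are due to Russo and Van Roy (2022) and Lu et al. (2023). Arumugam and Van Roy (2021a,b) let the agent compute and revise its targets. W. Xu et al. (2026) use a growing sequence of targets to sustain open-ended learning. Liu et al. (2023) use future rewards as a target in nonstationary bandits, which is the closest precedent we know for predictive targets. These works do not compare the best choice of targets with the Bayes-optimal policy over all problems.

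Russo and Van Roy (2016) pointed to the lack of general prior-dependent lower bounds. Theorem 3, read in the contrapositive, gives one. Lattimore (2022) shows that a generalized information ratio determines the asymptotic minimax rate of adversarial games with finitely many actions. For stochastic problems, the upper and lower bounds of Foster et al. (2021) differ by an estimation term such as $\log|\Theta|$. The characterization of bandit learnability by Chen et al. (2024) can leave an exponential gap. Y. Xu (2026) obtains matching bounds from a multi-period Bellman program under admissibility, calibration and growth conditions. For bounded $K$ and fixed tolerance, Corollary 2 has a quadratic gap with no such term or condition.

Information about particular targets is known to misrank experiments (Golovin et al., 2010; Tuisov, 2026). The channel comparison behind Theorem 4 is classical: an erasure channel can be less noisy than a symmetric channel that it cannot simulate (Körner and Marton, 1977; Nair, 2010).

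Our proofs borrow several other devices. Lemma 1 is in the spirit of the observation of Lattimore and György (2021) that IDS nearly minimizes information ratios of other orders. Rejection sampling with successively refined bounds appears in Devroye (1986). The $s\sqrt n$ accumulation of error is the composition argument of Dwork et al. (2010). Random thresholds are used for replicability by Impagliazzo et al. (2022), and following the heavier branch of a decision tree is standard in active learning (Dasgupta, 2004). The last step of Theorem 5 is a fingerprinting argument (Bun et al., 2014; Steinke and Ullman, 2017), related to the quadratic cost of replicability (Bun et al., 2023; Hopkins et al., 2024).

## B Regret Analysis for Adaptive & Predictive Targets

All subroutines are cut off at period $T$.

**Proof of Lemma 1.** We may assume $\Delta(p)>0$ and $g(a)>0$. If $\Delta(p)\ge\Delta(a)$, then
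$$\Delta(p)^2/g(p)\le\Delta(a)^2/g(a)\le\Delta(p)\Delta(a)/g(a).$$
Otherwise, consider playing $a$ with probability $\alpha=\Delta(p)/\Delta(a)$ and drawing from $p$ with probability $1-\alpha$. This mixture has shortfall at most $2\Delta(p)$ and information at least $\alpha g(a)$. Hence $\Delta(p)^2/g(p)\le4\Delta(p)\Delta(a)/g(a)$. In either case, divide by $\Delta(p)$. ∎

The next lemma converts the decay of a potential into a bound on regret.

**Lemma 4.** Let $\tau$ be a bounded stopping time and $m,\delta\in(0,1)$. Let $M_t\ge0$ and $z_t\in[0,1]$ be adapted, with $M_0\le1$. Suppose that $M_t\ge m$ and $\mathbb E_tM_{t+1}\le(1-z_t)M_t$ whenever $t<\tau$. Then, for every action $a$,
$$\mathbb E\sum_{t<\tau}\Delta_t(a)z_t\le\Big(1+\log\frac1{m\delta}\Big)\Delta_0(a)+\delta.$$

*Proof.* Let $X=\sum_{t<\tau}z_t$. Since $(1-z)e^z\le1$, the process $M_{t\wedge\tau}\exp(\sum_{i<t\wedge\tau}z_i)$ is a supermartingale. If $\tau\ge1$, its value at time $\tau-1$ is at least $me^{X-1}$. Fact 2 gives $\mathbb P(X>1+y)\le e^{-y}/m$ for $y\ge0$. With $x_0=1+\log\frac1{m\delta}$, integration yields $\mathbb E(X-x_0)_+\le\delta$. By the tower property, the left side of the claim equals $\mathbb E[c(a)X]$, which is at most $x_0\Delta_0(a)+\delta$. ∎

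**Proof of Lemma 2.** Put $\kappa=(y-x)^2/y$ and $\xi=(x+y)/2$. Consider one period of the test. Let $F$ be the targeted event and $\ell=\mathbb P_t(F)$. The rule for choosing $F$ ensures $\delta<\ell\le1/2$.

*Action $a$ is informative.* Let $u=\mathbb E_t[P|F]$ and $v=\mathbb E_tP$, so that $v-u=\mathbb E_t[(P-u)\mathbf 1_{F^c}]$.

Suppose $F=\{P\le x\}$. Then $P>u$ on $F^c$, and $P\ge\xi$ with probability at least $1/2$. Hence $v-u\ge(y-x)/4$, and
$$\mathrm{kl}(u\|v)\ge\frac{(v-u)^2}{2(x+v-u)}\ge\frac\kappa{32}.$$
If $F=\{P\ge y\}$, then likewise $u-v\ge(u-\xi)/2$, and
$$\mathrm{kl}(u\|v)\ge\frac{(u-\xi)^2}{8u}\ge\frac{(y-\xi)^2}{8y}=\frac\kappa{32}.$$
Fact 1, applied to $\mathbf 1\{O_a=o\}$, gives $g_t(a)\ge\ell\kappa/32$.

*Information reduces $\sqrt\ell$.* Let $\ell'=\mathbb P_{t+1}(F)$ and $f(w)=w\log w-w+1$. Then
$$\mathrm{kl}(\ell'\|\ell)=\ell f\Big(\frac{\ell'}\ell\Big)+(1-\ell)f\Big(\frac{1-\ell'}{1-\ell}\Big).$$
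Since $f(w)\le(w-1)^2$, the second term is at most $2(\ell'-\ell)^2\le6(\sqrt{\ell'}-\sqrt\ell)^2$. The function $w\mapsto f(w^2)$ and its derivative vanish at $1$. Its second derivative is $4+4\log w$, which is at most $4+2\Lambda$ for $w\le\delta^{-1/2}$. So the first term is at most $(2+\Lambda)(\sqrt{\ell'}-\sqrt\ell)^2$.

Let $z=1-\mathbb E_t\sqrt{\ell'/\ell}\in[0,1]$. Since $\Lambda\ge8$, the IDS distribution $p_t$ satisfies
$$g_t(p_t)=\mathbb E_t\,\mathrm{kl}(\ell'\|\ell)\le2\Lambda\,\mathbb E_t(\sqrt{\ell'}-\sqrt\ell)^2=4\Lambda\ell z.$$

*Summing over periods.* Lemma 1 now gives $\Delta_t(p_t)\le512\Lambda\kappa^{-1}\Delta_t(a)z$. Both $\sqrt{\mathbb P_t(P\le x)}$ and $\sqrt{\mathbb P_t(P\ge y)}$ are supermartingales that exceed $\sqrt\delta$ until the test ends. Apply Lemma 4 to each, taking $z_t=z$ when its event is targeted and $z_t=0$ otherwise, and add the two bounds. ∎

A test concludes only when the posterior probability of error is at most $\delta$. Conditional on its start, it therefore reaches a false conclusion with probability at most $\delta$.

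**Proof of Lemma 3.** Both tests of round $j$ have $y/(y-x)^2\le2\cdot4^j/U$. By Lemma 2 and the tower property, the expected regret is at most
$$C\Lambda^2\sum_{j=0}^J\mathbb E\Big[\mathbf 1\{\text{round }j\text{ starts}\}\frac{4^j}U\big(c(a)+\delta\big)\Big].$$
Since $\int_\delta^1du/u=\Lambda$, rounds $0$ and $1$ contribute at most $5\Lambda(\Delta(a)+\delta)$ to the sum.

A round $j\ge2$ starts only if $|P-U|<2^{1-j}U$ or round $j-1$ reached a false conclusion. Given $\mathcal E$ and $o$, the integral of $du/u$ over the first event is at most
$$\log\frac{1+2^{1-j}}{1-2^{1-j}}\le6\cdot2^{-j}.$$
These events contribute at most $12s^{-1}(\Delta(a)+\delta)$ in total. The second event has probability at most $2\delta$ given $U$, so false conclusions contribute at most $6\Lambda\delta s^{-2}$. The claim follows because $\Lambda\le1/s$. ∎

**Proof of Theorem 1.** Call a false conclusion or an abort a *failure*. Define an *ideal run* that coincides with the actual simulation until the first failure or period $T$. Any trial then in progress, and every later trial, is decided by the exact rule "accept if $U<P$". The ideal run never aborts. Denote its virtual actions by $A'_1,\dots,A'_n$.

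*One virtual observation.* Every ideal trial accepts if $U<P/(1+s)$, and accepts only if $U<P$. Write $\rho(o)=\rho_{\mathcal E}(o|A'_k)$. The pair $(o,U)$ is drawn afresh for each trial. Given $\mathcal E$ and the past, a trial at step $k$ therefore accepts $o$ with probability between $\rho(o)/(K(1+s))$ and $\rho(o)/K$.

Condition on $\mathcal E$ and everything before step $k$. Let $\bar N$ be the expected number of trials in this step, and let $Q$ be the law of the accepted symbol. Summing over trials gives
$$\frac{\bar N\rho(o)}{K(1+s)}\le Q(o)\le\frac{\bar N\rho(o)}K.$$
Summing over $o$ gives $K\le\bar N\le K(1+s)$, and hence
$$\rho(o)/(1+s)\le Q(o)\le(1+s)\rho(o).\tag{2}$$
By averaging, (2) also holds when we condition only on $\mathcal E$ and the virtual history.

*The virtual history.* Given $\mathcal E$, consider the log-likelihood ratio of the ideal virtual history against a true history of $\pi$. By (2), its increments lie in $[-s,s]$. Under the ideal law, each has conditional mean
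$$\mathrm{KL}(Q\|\rho)\le\sum_{o:\rho(o)>0}\frac{(Q(o)-\rho(o))^2}{\rho(o)}\le s^2.$$
By Fact 2, with probability at least $1-\delta$ the log-likelihood ratio is at most $ns^2+s\sqrt{2n\Lambda}<\log2$. Since shortfalls are nonnegative,
$$V:=\mathbb E\sum_{k=1}^nc(A'_k)\le2\,\mathrm{Reg}_n(\pi)+n\delta.\tag{3}$$

*Failures.* There are at most $N=n\lceil2K\Lambda\rceil$ actual trials, each with at most $2J+2$ tests. An ideal step begins with $\lceil2K\Lambda\rceil$ rejections with probability at most $(1-\frac1{2K})^{2K\Lambda}\le\delta$. The probability of a failure is therefore at most $\zeta=N(2J+3)\delta+n\delta$.

*Regret.* Without a failure, every actual trial is an ideal trial. The expected sum of $c(a)$ over actual trials is thus at most $2KV+N\zeta$. By Lemma 3, the regret incurred during trials is at most
$$C\Lambda^2s^{-1}\big(2KV+N\zeta+N\delta s^{-2}\big).$$
After the simulation finishes, IDS is greedy, so $\Delta_t(A_t)\le\frac1n\sum_k\Delta_t(\hat A_k)$. These periods contribute at most $T(V/n+\zeta)$. Periods after an abort contribute at most $T\zeta$.

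Substituting (3) and $1/s\le8\Lambda\sqrt n$ gives the stated coefficient of $\mathrm{Reg}_n(\pi)$. The remaining terms are at most $\delta$ times a fixed polynomial in $K$, $T$ and $\Lambda$, which is at most one when $C_0$ is large. The second claim follows from $\mathrm{Reg}^\star_n\le\mathrm{Reg}^\star_T$. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $n=\lceil H^{2/3}\rceil$ and $T=\max(n,\lceil H\log H\rceil)$. Periods from $T$ onward contribute at most $H\gamma^T\le1$. Since $\gamma^t\ge1/4$ for $t\le H$, the quantity $\mathrm{Reg}^\star_n$ is at most four times the optimal discounted regret. ∎

**Proof of Theorem 2.** Here let $\delta=(T+\log K)^{-C_0}$. When $\pi$ calls for $a$ on the virtual history, run IDS with target $O_a$. Let $h_t$ be the posterior entropy of $O_a$. If $a$ is played, end the step and record its observation. If $h_t\le\delta$, end the step and record the most likely observation. After $n$ steps, play greedily.

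We have $g_t(a)=h_t$. By stationarity, playing $b\ne a$ leaves expected entropy $h_t-g_t(b)$. Define
$$M_t=\frac{h_t}{\log K}\,\mathbf 1\{a\text{ has not been played in this step}\},\qquad z_t=\frac{g_t(p_t)}{h_t}\in[0,1].$$
Then $\mathbb E_tM_{t+1}=(1-z_t)M_t$, and Lemma 1 gives $\Delta_t(p_t)\le4\Delta_t(a)z_t$. By Lemma 4 with $m=\delta/\log K$, the step costs at most $C\log(T+\log K)\Delta(a)+4\delta$.

Couple this run with an ideal run as follows. Whenever a step ends by small entropy or is cut off, the ideal run uses a fresh hidden sample from $\rho_{\mathcal E}(\cdot|a)$. It also uses fresh samples at all steps after a discrepancy or period $T$. The ideal virtual history has exactly the law of a history of $\pi$. A hidden sample differs from the most likely observation with posterior probability at most $h_t$, so a discrepancy has probability at most $n\delta$.

The expected sum of shortfalls of the virtual actions is therefore at most $\mathrm{Reg}_n(\pi)+n^2\delta$. As before, the greedy periods cost at most $T/n$ times this quantity. The terms involving $\delta$ sum to at most one when $C_0$ is large. ∎

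## C The Converse for Fixed Targets

**Proof of Theorem 3.** Take an optimal deterministic $n$-period policy and a period whose action has expected shortfall at most $\mathrm{Reg}^\star_n/n$. We first construct a certificate and then verify it at an arbitrary belief.

*A tree of comparisons.* Let $N=\lceil8nK/\epsilon\rceil$, and draw independent uniform seeds $(o_k,U_k)\in\mathcal O\times[0,1]$ for $k\le N$. In environment $e$, simulate the policy up to the chosen period by exact rejection sampling. At trial $k$, with pending action $a_k$, set
$$x_k(e)=\mathbf 1\{U_k<\rho_e(o_k|a_k)\},\qquad m_k(e)=|U_k-\rho_e(o_k|a_k)|,$$
and accept $o_k$ if $x_k=1$. If the simulation finishes early, pad it with trials of a fixed action. Given the seeds, $a_k$ is determined by $x_{<k}$. When the simulation finishes, the action $\hat a$ of the chosen period is determined by $x$.

Let $y=\epsilon/(16N)$ and $B=16N\log(1/y)/\epsilon$. Call $e$ *good* if the simulation finishes and $\sum_k1/m_k(e)\le B$. Each trial accepts with probability $1/K$, and each $m_k$ has density at most $2$ on $[0,1]$. By Markov's inequality and a union bound, each of the following has probability at most $\epsilon/8$:

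- the simulation does not finish;
- some $m_k$ is less than $y$;
- $\sum_km_k^{-1}\mathbf 1\{m_k\ge y\}>B$.

Let $\tilde A(e)$ be $\hat a$ for good $e$, and a worst action of $e$ otherwise. Put $d(e)=c_e(\tilde A(e))+\epsilon/2$. Averaged over the seeds, $\mathbb E_\mu d\le\mathrm{Reg}^\star_n/n+\epsilon$. Fix seeds for which this inequality holds.

*The target.* For good $e$ and each $k\le N$, let $Z$ equal the prefix $(x_1,\dots,x_k)$ with probability $1/(Bm_k(e))$. In all remaining cases, let $Z$ be a null symbol. Put $\eta=\epsilon^2/(256B^2)$ and $M=\lceil4/\eta\rceil$. Let $\phi$ be an independent uniformly random map from symbols to $\{1,\dots,M\}$, and set
$$\chi=(\phi,\phi(Z)).$$
Then $\mathbb I(\mathcal E;\chi)\le\log M$. It suffices to show that every belief $\nu$ admits an action with $\Delta_\nu(a)\le\mathbb E_\nu d$ or $g_\nu(a)\ge\eta/6$. In that case $\Gamma=6/\eta$ completes a certificate, and both stated bounds follow.

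*The heavy path.* Weight each prefix by the $\nu$-mass of the good environments that produce it. Start at the empty prefix and always move to the heavier child. Let $S_0\ge\dots\ge S_N$ be the successive weights, and let $h_k=S_{k-1}-S_k$ be the weight of the lighter child at depth $k$.

Suppose $S_0-S_N\le\epsilon/2$. Take the action $\hat a$ of the final leaf, or any action if $S_N=0$. It is at least as good as $\tilde A(e)$ outside a set of mass at most $\epsilon/2$. Its expected shortfall is therefore at most $\mathbb E_\nu d$.

Otherwise, let $k^*$ be the first index with $S_0-S_{k^*}>\epsilon/4$. Then $S_{k^*-1}>\epsilon/4$, so $S_k\ge\epsilon/8$ for all $k\le k^*$. Let $W_k$ and $W'_k$ be the probabilities under $\nu$ that $Z$ equals the heavier and the lighter child at depth $k$. Since $\sum_kW_k\le1$ and $\sum_{k\le k^*}h_k>\epsilon/4$, some $k\le k^*$ has $h_k>\epsilon W_k/4$. We show that the action $a_k$ at this point of the heavy path is informative.

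*An informative symbol.* Let $Y=\pm(\mathbf 1\{O_{a_k}=o_k\}-U_k)$. Choose the sign so that $\mathbb E[Y|\mathcal E=e]$ equals $m_k(e)$ on the heavier child and $-m_k(e)$ on the lighter one. The conditional means of $Y$ given these two values of $Z$ are $\alpha$ and $-\alpha'$, where
$$\alpha=\frac{S_k}{BW_k},\qquad\alpha'=\frac{h_k}{BW'_k}.$$
For an event $F$, write $V(F)=\mathbb P_\nu(F)(\mathbb E_\nu[Y|F]-\mathbb E_\nu Y)^2$. If $\mathbb E_\nu Y\le\alpha/2$, the event that $Z$ is the heavier child has
$$V\ge\frac{W_k\alpha^2}4=\frac{S_k^2}{4B^2W_k}\ge\eta.$$
If not, the event that $Z$ is the lighter child has
$$V\ge W'_k(\alpha'+\alpha/2)^2\ge2W'_k\alpha\alpha'=\frac{2S_kh_k}{B^2W_k}\ge\eta.$$
Thus some symbol $z$ satisfies $V(\{Z=z\})\ge\eta$.

*Hashing.* Let $w=\mathbb P_\nu(Z=z)$ and $v=|\mathbb E_\nu[(Y-\mathbb E_\nu Y)\mathbf 1\{Z=z\}]|$. We have $v^2/w\ge\eta$. Also $v\le w$, because $|Y-\mathbb E_\nu Y|\le1$. Hence $v\ge\eta$.

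With probability at least $1/2$ over $\phi$, the other symbols mapped to $\phi(z)$ have total probability at most $2/M\le v/2$. For such a map, the event $\{\phi(Z)=\phi(z)\}$ has
$$V\ge\frac{(v/2)^2}{3w/2}\ge\frac\eta6.$$
Fact 1 then gives $\mathbb I_\nu(\phi(Z);O_{a_k})\ge\eta/3$. Averaging over $\phi$ yields $g_\nu(a_k)\ge\eta/6$. ∎

**Proof of Corollary 2.** The right inequality is Theorem 3, since $\mathcal C$ is nonincreasing. By (1), $\mathrm{Reg}^\star_T\le(D+2\epsilon)T$ whenever $T\ge\mathcal C(D+\epsilon)/\epsilon^2$, which gives the left inequality. For finite $\Theta$, the minimax theorem identifies minimax regret with $\max_\mu\mathrm{Reg}^\star_T$, and both arguments apply uniformly over priors. ∎

## D Proofs of Sharpness

**Proof of Theorem 4.** Consider the policy that glimpses each coordinate once and then repeatedly guesses the observed signs. By Fact 2, its guess fails with probability at most $e^{-\sigma^2n/8}=T^{-8}$. Hence $\mathrm{Reg}^\star_T\le n+1$.

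Now fix any belief and target. Let $X=\mathbb E[\theta_i|\chi]$ and $f(x)=\mathrm{kl}(\frac{1+x}2\|\frac12)$. Then
$$g(\text{probe }i)=\sigma^2\big(\mathbb Ef(X)-f(\mathbb EX)\big),\qquad g(\text{glimpse }i)=\mathbb Ef(\sigma X)-f(\sigma\mathbb EX).$$
Since $f''(x)=1/(1-x^2)$, the function $\sigma^2f(x)-f(\sigma x)$ is convex. By Jensen's inequality, the probe is at least as informative as the glimpse. It also pays more, so a target-directed agent never glimpses.

Consider a modified interaction in which every guess returns $0$. If an impossible history arises, let the agent repeat a fixed guess. This interaction agrees with the real one until the first successful guess. In it, the undisclosed coordinates remain independent and uniform.

The expected number of disclosures is at most $\sigma^2T$. The number exceeds $\sigma n/4$ with probability at most $4\sigma T/n\le1/4$. While it is at most $\sigma n/4$, each guess meets the threshold with probability at most $e^{-\sigma^2n/32}=T^{-2}$. So with probability at least $3/4-1/T\ge1/2$, no guess succeeds in $T$ periods. On that event, every period has shortfall at least $1/2$. ∎

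**Proof of Theorem 5.** Write $q_b(p)=\langle b,2p-1\rangle/N$, and let $\varphi_b(p)$ be the probability that $b$ passes when $P=p$. By Fact 2, $\varphi_b\le N^{-3}$ if $q_b<1/10$, and $\varphi_b\ge1-N^{-3}$ if $q_b\ge3/10$.

Flip each coin once and let $b$ be the vector of outcomes, written as signs. Then $q_b(P)$ is an average of independent bounded terms with mean $1/3$. It is at least $3/10$ except with exponentially small probability. Try $(b,0)$, repeat it if it succeeds, and otherwise switch to $(b,1)$. Over $1000N$ periods the regret is at most $N+1+o(1)$, which proves the first claim.

Now let $(\chi,d,\Gamma)$ be a certificate with $\mathbb E_\mu d\le1/10$. Put $I=\mathbb I(\mathcal E;\chi)$ and $\eta=1/(25\Gamma)$. We may assume $\Gamma I\le N^2$. We will use the certificate to find, with few flips, a good key from a short list that depends only on $P$. We then show that this task requires many flips.

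*A sampling procedure.* Let $\psi_b(p)=\mathbb I(\chi;S_b\,|\,P=p)$. The secrets are independent, so $\mathbb E\sum_b\psi_b(P)\le\mathbb I(\chi;S|P)\le I$. For large $N$, the set
$$G=\Big\{p:\ \sum_b\psi_b(p)\le100I,\quad\max_bq_b(p)\ge3/10\Big\}$$
has probability at least $0.98$. Start from the prior conditioned on $P\in G$. Under this belief the rate of $\chi$ is at most $I/0.98$, by concavity of mutual information.

Whenever the flips of some list of $R$ coordinates, with repeats allowed, carry information at least $\eta/2$ about $\chi$, perform those flips and update the belief. Stop when no such list exists. By the chain rule, the expected number of flips is at most $3RI/\eta$. The procedure thus stops within
$$M=\lceil30RI/\eta\rceil$$
flips with probability at least $0.9$. By Markov's inequality, its terminal belief $\nu$ has $\mathbb E_\nu d>1/4$ with probability at most $0.41$. So with probability at least $0.4$, it stops within $M$ flips and $\mathbb E_\nu d\le1/4$.

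*The certificate selects a key.* Consider such a terminal belief. The secrets are still uniform and independent of $P$, so every action has expected reward at most $1/2$. On $G$, the best mean reward is at least $1-N^{-3}$. Every action therefore has $\Delta_\nu(a)-\mathbb E_\nu d\ge1/5$, and the certificate supplies an action with information at least $\eta$. By the stopping rule, this action is not a flip. Call it Try $(\hat b,u)$.

Let $F$ denote its private coordinates and flips, and $O$ its observation. The stopping rule gives $\mathbb I_\nu(\chi;F)<\eta/2$. Since $O$ is independent of $P$ given $F$,
$$\frac\eta2\le\mathbb I_\nu(\chi;O|F)\le\mathbb I_\nu(\chi;O|F,P)=\mathbb E_\nu\big[\varphi_{\hat b}(P)\psi_{\hat b}(P)\big].\tag{4}$$
For $p\in G$, define
$$\mathcal L(p)=\{b:\ q_b(p)\ge1/10,\ \psi_b(p)\ge\eta/4\},$$
and let $\mathcal L(p)$ be empty for other $p$. Then $|\mathcal L(p)|\le400I/\eta\le10^4N^2$.

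On $G$, the product $\varphi_b\psi_b$ is always at most $100I$. For large $N$, it is at most $\eta/4$ unless $b\in\mathcal L(p)$. So (4) implies $\nu(\hat b\in\mathcal L(P))\ge10^{-4}N^{-2}$.

Truncate the procedure at $M$ flips, and output an arbitrary key when $\hat b$ is undefined. Run the same rule under the original prior. It satisfies
$$\mathbb P\big(\hat b\in\mathcal L(P)\big)\ge c_0N^{-2}.\tag{5}$$

*Such a key requires many flips.* Suppose coin $i$ was flipped $m_i$ times and showed $X_i$ ones. For every key $b$, we have $Nq_b(P)=Z(b)+W(b)$, where
$$Z(b)=\sum_ib_i(X_i-m_iP_i),\qquad W(b)=\sum_ib_i\big((m_i+2)P_i-X_i-1\big).$$
Given $P$ and a fixed $b$, the variable $Z(b)$ is the final value of a martingale with at most $M$ increments, each in an interval of length one. By Fact 2, it reaches $N/20$ with probability at most $e^{-N^2/(200M)}$.

Given the flips, $\hat b$ is fixed and the $P_i$ are independent, with laws $\mathrm{Beta}(X_i+1,m_i-X_i+1)$. By Fact 3, $W(\hat b)$ is centered and sub-Gaussian with variance proxy $(M+2N)/4$. It reaches $N/20$ with probability at most $e^{-N^2/(200(M+2N))}$.

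If $\hat b\in\mathcal L(P)$, then either $W(\hat b)\ge N/20$ or $Z(b)\ge N/20$ for some $b\in\mathcal L(P)$. Therefore
$$\mathbb P\big(\hat b\in\mathcal L(P)\big)\le(10^4N^2+1)\exp\Big(-\frac{N^2}{200(M+2N)}\Big).$$
Comparison with (5) gives $M\ge c_0N^2/\log N$. Since $M=\lceil750R\,\Gamma I\rceil$ and $R=O(\log N)$, we conclude that $\Gamma I\ge c_0N^2/\log^2N$. ∎
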